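\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm}
\usepackage[hmargin=1in,height=8.5in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assump}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\title{On the cost of capping bail-out dividends in spectrally negative Markov additive models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
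This paper determines how much value is lost to the absolute continuity constraint in the bail-out dividend problem with regime switching. The surplus switches irreducibly between finitely many spectrally negative L\'evy processes. We assume moment conditions, and that regimes of bounded variation have arbitrarily small claims. Let the dividend rate be capped at $n$ times a fixed positive vector. If the optimal barrier strategy of the uncapped problem pays a lump sum with positive probability, the loss is asymptotic to $A/n$ with an explicit $A>0$. Otherwise $n^2$ times the loss has an explicit limit, which is positive exactly when some regime has a Gaussian part. The possible convergence exponents therefore form the set $\{1\}\cup[2,\infty]$. In particular, a cap that costs nothing in each of two Cram\'er--Lundberg models can cost order $1/n$ when the two alternate. The lower bounds follow from an inequality which compares the cap with a tax on dividends.
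\end{abstract}

\maketitle

\noindent\textbf{Keywords:} capital injection, absolutely continuous constraint, regime switching, refraction-reflection strategy, rate of convergence.

\section{Introduction}
In the bail-out dividend problem, shareholders cover every deficit at a proportional cost and choose when to withdraw surplus. For a spectrally negative L\'evy surplus, Avram et al.\ \cite{APP} proved that the best policy keeps the surplus between zero and a barrier. Such a policy may pay at an infinite rate, and a standard remedy is to admit only absolutely continuous dividends with a capped density. The optimal policy then becomes a refraction-reflection strategy; see \cite{PYY}, and \cite{N1} for two-sided jumps. Noba, P\'erez and Yu \cite{NPY} extended this result to spectrally negative Markov additive processes, with one threshold for each regime. Without a cap, regime-dependent barriers are optimal \cite{MNPY}; see also \cite{N2} for general modulating processes.

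We ask how far the optimal value in \cite{NPY} can be improved by raising or removing the cap. For a single regime, the passage from refraction to reflection has been studied several times. Gerber and Shiu \cite{GS} treated Brownian motion without bail-outs. Convergence of the values was proved in \cite{HPY} for a problem with convex running costs and in \cite[Section 7]{N1} for the bail-out problem, and it is illustrated numerically in \cite{PYY,MFRS}. When there is one regime with a smooth scale function, a rate can be extracted from the closed formula in \cite[Lemma 3.1]{PYY}. We know of no rate for general L\'evy measures or for models with regime switching, where no such formula is available.

It turns out that switching changes the order of the loss. Let the cap in regime $j$ be $n\delta(j)$, and suppose that the initial surplus does not exceed the barrier. Under Assumptions \ref{A1}--\ref{A3} below, a single regime always loses $O(n^{-2})$, and it loses nothing for large $n$ if it has bounded variation. With several regimes and no jumps at the switching times, the loss has exact order $1/n$ as soon as two optimal barriers differ. No model has a rate strictly between these two. We identify the limits at both orders. For the faster rates of pure jump models we give two-sided bounds in general, and an exact equivalent under a mild condition on the small jumps.

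The proof has two steps.
\begin{itemize}
\item[(i)] As in \cite{JP,NPY}, we first work in one regime up to an exponential time. We find a number $\kappa$ such that a subsidy of $\kappa$ per unit of dividends exactly offsets the cap when the surplus is below a certain threshold. Above the threshold a non-negative corrector remains. We write it as an average over the running infimum, a device known from optimal stopping \cite{S}.
\item[(ii)] We combine the regimes into one inequality. It holds for every capped strategy and is an equality for an explicit refraction-reflection strategy. The correctors produce the term of order $1/n$, and the subsidies produce the smaller terms.
\end{itemize}

Section \ref{s2} collects facts on spectrally negative L\'evy processes. Section \ref{s3} formulates the problem and states the main result. Sections \ref{s4} and \ref{s5} carry out the two steps, and Appendix \ref{sA} contains three technical proofs.

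\section{Preliminaries on spectrally negative L\'evy processes}\label{s2}
\subsection{Spectrally negative L\'evy processes}
Let $X$ be a L\'evy process with no positive jumps and without monotone paths. We denote its Gaussian coefficient by $\sigma$, its L\'evy measure on $(-\infty,0)$ by $\Pi$ and its generator by $\cL$. We put $\psi(\theta)=\log\E_0[e^{\theta X(1)}]$ and assume $\psi'(0+)>-\infty$. Recall that $\psi(\theta)/\theta^2\to\sigma^2/2$ as $\theta\to\infty$. In the case of bounded variation, $c>0$ denotes the drift.

Fix $\alpha>0$ and let $\Phi$ be the positive root of $\psi=\alpha$. We use two standard facts; see \cite[Chapters II, VI and VII]{B} and \cite[Chapter 8]{K}.
\begin{itemize}
\item[(F1)] At an independent exponential time of rate $\alpha$, the value of $X$ has the law of the sum of independent copies of its supremum and its infimum up to that time. The supremum is exponential with rate $\Phi$.
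\item[(F2)] In the case of unbounded variation, the measure $\int_0^\infty e^{-\alpha t}\bP_0(X(t)\in dy)\,dt$ has a density which is at most $(1\wedge e^{-\Phi y})/\psi'(\Phi)$.
\end{itemize}

\subsection{Scale functions}
The $\alpha$-scale function $W$ vanishes on $(-\infty,0)$ and has Laplace transform $1/(\psi(\theta)-\alpha)$ for $\theta>\Phi$. Put $Z(x)=1+\alpha\int_0^xW$ and $\overline Z(x)=\int_0^xZ$, and let $*$ denote convolution on $[0,\infty)$. The following can be found in \cite[Chapter 8]{K} and \cite{APP,CKS}.

The function $W$ is continuous on $[0,\infty)$, and it is positive and log-concave on $(0,\infty)$. Moreover, $e^{-\Phi x}W(x)$ increases to a finite limit. In the case of bounded variation $W(0)>0$. Otherwise $W(0)=0$ and $W\in C^1(0,\infty)$. If $\sigma>0$, then $W\in C^2(0,\infty)$ and $W'(0+)=2/\sigma^2$. The process killed on entering $(-\infty,0)$ has $\alpha$-resolvent density $e^{-\Phi y}W(x)-W(x-y)$. Finally, for Lipschitz $w$ we have on $(0,\infty)$
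\begin{equation}\label{harm}
(\cL-\alpha)Z=0,\qquad(\cL-\alpha)\big(\overline Z+\psi'(0+)/\alpha\big)=0,\qquad(\cL-\alpha)(W*w)=w .
\end{equation}

\section{Bail-out dividends with regime switching and a large cap}\label{s3}
\subsection{The Markov additive model}
Let $H$ be a Markov chain on a finite set $E$, possibly a singleton, with transition rates $q_{jk}$. While $H=j$, the process $X$ moves as a L\'evy process $X^j$. At a switch from $j$ to $k$ it jumps by an independent copy of a random variable $J_{jk}$. The objects of Section \ref{s2} for $X^j$ are written $\psi_j$, $\cL_j$, $\Pi_j$, $\sigma(j)$ and $c(j)$. Let $E_u$ be the set of regimes of unbounded variation. The following assumptions are in force throughout.

\begin{assump}\label{A1}
The chain $H$ is irreducible. Each $X^j$ has no positive jumps, does not have monotone paths, and satisfies $\psi_j'(0+)>-\infty$.
\end{assump}
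\begin{assump}\label{A2}
For $j\ne k$ we have $\E[J_{jk}^-]+\E[(J_{jk}^+)^2]<\infty$.
\end{assump}
\begin{assump}\label{A3}
For $j\notin E_u$ and every $\eps>0$ we have $\Pi_j(-\eps,0)>0$.
\end{assump}
In contrast with \cite{NPY}, the jumps $J_{jk}$ may be positive.

\subsection{The capped and uncapped problems}
Fix $\beta>1$ and $r,\delta:E\to(0,\infty)$, and put $\Lambda(t)=\int_0^tr(H(s))ds$. A strategy $\pi=(L,R)$ consists of non-decreasing, right-continuous, adapted processes with $L(0-)=R(0-)=0$. We require that $U^\pi=X-L+R\ge0$ and $\E\int e^{-\Lambda}dR<\infty$. Time integrals are over $[0,\infty)$, and expectations refer to the initial state $(x,i)\in[0,\infty)\times E$.

Let $\cA$ be the set of all strategies. Let $\cA_n$ consist of those with $dL=\ell\,dt$ and $0\le\ell\le n\delta(H)$. We put
\[
V_\pi(x,i)=\E\int e^{-\Lambda}(dL-\beta\,dR),\qquad V=\sup_{\pi\in\cA}V_\pi,\qquad V_n=\sup_{\pi\in\cA_n}V_\pi,\qquad \Delta_n=V-V_n,
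\]
and extend $V$ by $V(x,i)=V(0,i)+\beta x$ for $x<0$. We also write
\[
\av{f}{\pi}=\E\int e^{-\Lambda(t)}f(U^\pi(t),H(t))\,dt,\qquad d_j^\pi=\E\int e^{-\Lambda}1_{\{H=j\}}\,dL .
\]
With $q_j=\sum_{k\ne j}q_{jk}$ and $\alpha_j=r(j)+q_j$, define
\[
\cJ f(y,j)=\sum_{k\ne j}q_{jk}\E f(y+J_{jk},k),\qquad \cG f(y,j)=(\cL_j-\alpha_j)f(y,j)+\cJ f(y,j).
\]
Primes denote right derivatives in the surplus variable.

We call $f:\R\times E\to\R$ \emph{regular} if, for each $j$, the following hold. The function $f(\cdot,j)$ is Lipschitz, affine on $(-\infty,0]$ and $C^1$ on $[0,\infty)$, and it is $C^1$ on $\R$ if $j\in E_u$. On $(0,\infty)$ the distribution $\cL_jf(\cdot,j)$ is given by a function that is continuous on $[0,\infty)$ and grows at most linearly.

The symbol $f'\circ dL$ stands for $f'(U^\pi,H)\,dL$ on the continuous part of $L$. At a jump of $L$ it stands for the integral of $f'(\cdot,H)$ over the interval crossed. We define $f'\circ dR$ in the same way. At a common jump, $X$ moves first, then $R$, then $L$.

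\begin{lemma}\label{dynkin}
For regular $f$ and $\pi\in\cA$,
\[
f(x,i)+\av{\cG f}{\pi}=\E\int e^{-\Lambda}\,(f'\circ dL-f'\circ dR).
\]
Suppose that $R$ grows only when $U^\pi=0$ and has no continuous part in regimes outside $E_u$. Then $f'\circ dR=f'(0-,H)\,dR$.
\end{lemma}
The proof is in Appendix \ref{sA}. We call injections as in the second statement \emph{minimal}.

The optimality statement in the next proposition is known in substance \cite{APP,MNPY}. We prove it again in Section \ref{s4}, because we need finer information on $V$.

\begin{proposition}\label{uncapped}
Each $V(\cdot,j)$ is concave with $1\le V'\le\beta$, and $b(j):=\min\{y\ge0:V'(y,j)=1\}$ is finite. The strategy $\pi^\infty=(L^\infty,R^\infty)$ which reflects the surplus at $0$ and at $b(H)$ is optimal in $\cA$. The function $V$ is regular. Let $h=-\cG V$, extended by zero to $y<0$. Then $h(\cdot,j)$ is convex, vanishes for $y\le b(j)$, is positive for $y>b(j)$, and satisfies $h'\le r(j)$.
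\end{proposition}
We write $U^\infty$ and $d_j$ for $U^{\pi^\infty}$ and $d_j^{\pi^\infty}$. By Assumption \ref{A1}, the barrier is reached in every regime with positive probability, and $d_j>0$ for all $j$.

\subsection{Main result}
Consider the following condition on the model and the initial state:
\begin{equation}\tag{N}\label{N}
x\le b(i),\qquad\text{and}\qquad b(j)+J_{jk}\le b(k)\ \text{ a.s.\ whenever $j\ne k$ and $q_{jk}>0$.}
\end{equation}
It says that $\pi^\infty$ never pays a lump sum. For $j\in E_u$, let $\varphi_n(j)$ be the positive root of $\psi_j(\theta)-n\delta(j)\theta=\alpha_j$, and put
\begin{equation}\label{kappa}
\kappa_n(j)=\inf_{y\in\R}\int_0^\infty\varphi_n(j)e^{-\varphi_n(j)z}\Big(V'(y+z,j)-1+\frac{h(y+z,j)}{n\delta(j)}\Big)dz .
\end{equation}
Let $\underline\varphi_n=\min_{j\in E_u}\varphi_n(j)$ and $B_n=\sum_{j\in E_u}\kappa_n(j)d_j$. Below, $c_0$ and $C_0$ are positive constants that do not depend on $n$ and may change from line to line.

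\begin{theorem}\label{main}
Let Assumptions \ref{A1}--\ref{A3} hold, fix $(x,i)$, and write $\Delta_n=\Delta_n(x,i)$.
\begin{itemize}
\item[(i)] As $n\to\infty$,
\[
n\Delta_n\longrightarrow A:=\E\sum_{t\ge0}\frac{e^{-\Lambda(t)}}{\delta(H(t))}\int_0^{L^\infty(t)-L^\infty(t-)}h\big(b(H(t))+z,H(t)\big)\,dz<\infty .
\]
We have $A>0$ if and only if \eqref{N} fails.
\item[(ii)] If \eqref{N} holds and $E_u=\emptyset$, then $\Delta_n=0$ as soon as $n\delta(j)\ge c(j)$ for all $j$.
\item[(iii)] If \eqref{N} holds and $E_u\ne\emptyset$, then $c_0\underline\varphi_n^{-2}\le\Delta_n\le C_0/(n\underline\varphi_n)$ for large $n$, and
\begin{equation}\label{second}
n^2\Delta_n\longrightarrow\sum_{j:\,\sigma(j)>0}\frac{\sigma(j)^4s(j)^2}{8\,\delta(j)^2}\,V'''(b(j)-,j)\,d_j .
\end{equation}
Every term of this sum is positive. Here $V'''(b(j)-,j)$ is the left derivative of $V''(\cdot,j)$ at $b(j)$. The constant $s(j)\geq1$ is given in Lemma \ref{rate}, and it equals $1$ unless some $J_{jk}$ with $k\notin E_u$ has an atom at $-b(j)$. If in addition
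\begin{equation}\label{H}
\theta\psi_j''(\theta)\to\infty\quad\text{as }\theta\to\infty,\qquad\text{for every }j\in E_u,
\end{equation}
then $\Delta_n\sim B_n$.
\end{itemize}
\end{theorem}
Condition \eqref{H} is slightly stronger than unbounded variation, which means $\int^\infty\psi_j''=\infty$. It holds if $\sigma(j)>0$, and also if the small jumps are those of a stable process of index greater than one.

\begin{corollary}\label{cor}
Under Assumptions \ref{A1}--\ref{A3}, the following hold.
\begin{itemize}
\item[(i)] A finite cap attains $V(x,i)$ if and only if \eqref{N} holds and $E_u=\emptyset$.
\item[(ii)] If all $J_{jk}$ vanish and $x\le b(i)$, then $\Delta_n$ has order $1/n$ if and only if $b$ is not constant.
\item[(iii)] The possible values of $\lim_n(-\log\Delta_n)/\log n$ are exactly the points of $\{1\}\cup[2,\infty]$.
\item[(iv)] Take two Cram\'er--Lundberg regimes with a common premium rate, exponential claims and claim intensities $\lambda_1,\lambda_2$. Let $r$ be constant, let $J_{12}=J_{21}=0$, and suppose that
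\[
(\lambda_1+q_{12})(\beta-1)<r<\lambda_2(\beta-1).
\]
Each regime on its own has $\Delta_n(0)=0$ for large $n$. The switching model has $\Delta_n\sim A/n$ with $A>0$ at every initial state.
\end{itemize}
\end{corollary}

\begin{remark}
If $E_u=E$ and all $J_{jk}\le0$, then \cite[Theorem 3.1]{NPY} applies for every $n$, and $V_n$ is the value of the optimal strategy found there. Outside $E_u$ that theorem needs a cap below $c(j)$. Our proofs do not use it, and our lower bounds carry over to smaller caps by monotonicity.
\end{remark}

\section{Auxiliary problems up to an exponential time}\label{s4}
In this section we fix a regime $j$ and drop it from the notation. Scale functions are taken at $\alpha=\alpha_j$.

\subsection{The uncapped problem}
Let $\cC$ be the set of $f:\R\times E\to\R$ such that each $f(\cdot,k)$ is concave, has slope $\beta$ on $(-\infty,0)$, and differs from the identity by a bounded function on $[0,\infty)$. The set $\cC$ is complete for the uniform distance. For $f\in\cC$, the function $w=\cJ f(\cdot,j)$ is concave, with $q_j\le w'\le\beta q_j$ and $w'(\infty)=q_j$.

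\begin{lemma}\label{local}
For such $w$ there are $b\ge0$ and a solution $v$ of $(\cL-\alpha)v=-w$ on $(0,\infty)$ with the following properties. Put $u(y)=v(y\wedge b)+(y-b)^+$.
\begin{itemize}
\item[(i)] The function $u$ is concave and regular. We have $u'=\beta$ on $(-\infty,0)$ and $u'>1$ on $(-\infty,b)$, while $v'(b)=1$.
\item[(ii)] In the case of unbounded variation, $b>0$, $v\in C^2(0,\infty)$, $v''(b)=0$, and
\begin{equation}\label{hopf}
v'(b+z)-1\ge c_0(z^2\wedge1),\qquad z\in\R .
\end{equation}
\item[(iii)] Let $h=-(\cL-\alpha)u-w$ on $(0,\infty)$, extended by zero. Then $h$ is convex, vanishes on $(-\infty,b]$, is positive on $(b,\infty)$, and $h'\le r$. Moreover, $v-u=W*h$.
\end{itemize}
\end{lemma}
\begin{proof}
The function $\mu=\alpha\beta-w'$ is positive and non-decreasing. For $K\in\R$ put
\[
v_K=\beta\Big(\overline Z+\frac{\psi'(0+)}{\alpha}\Big)+\frac{w(0)-K}{\alpha}Z-W*w,\qquad\text{so that}\qquad v_K'=\beta-KW+W*\mu .
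\]
By \eqref{harm}, $v_K$ solves the equation. For $y\ge0$, we have $v_K'(y)\ge1$ if and only if $K\le K(y)$, where
\[
K(y)=\frac{\beta-1+W*\mu(y)}{W(y)}\in(0,\infty].
\]
As $y\to\infty$, $K(y)\to K_\infty:=\int_0^\infty e^{-\Phi z}\mu(z)dz$. Let $\tau$ be the first passage time below zero. The killed resolvent density gives
\[
v_{K_\infty}'(y)=\beta-\E_y\int_0^\tau e^{-\alpha t}\mu(X(t))\,dt\longrightarrow q_j/\alpha<1\qquad\text{as }y\to\infty .
\]
Hence $K(y)<K_\infty$ for large $y$, and $K(\cdot)$ attains its minimum. Let $b$ be the smallest minimizer, $K=K(b)$ and $v=v_K$. Then $v'\ge1$ everywhere, and $b$ is the first point where $v'=1$. For $y>0$,
\begin{equation}\label{v2}
v''(y)=-KW'(y)+\mu(0)W(y)+\int_{(0,\infty)}W(y-z)\,d\mu(z).
\end{equation}
Since $W$ is log-concave, $v''/W$ is non-decreasing. Thus $v'$ first decreases and then increases, so it is non-increasing on $[0,b]$. Also $v'(0)=\beta-KW(0)\le\beta$. Therefore $u$ is concave.

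In the case of unbounded variation, $v'(0)=\beta$, so $b>0$. Then \eqref{v2} shows that $v\in C^2(0,\infty)$, and $v''(b)=0$ because $b$ minimizes $v'$. Hence $u\in C^1(\R)\cap C^2(0,\infty)$. In the case of bounded variation, $u\in C^1[0,\infty)$. In both cases $u$ is regular, and $h$ is continuous and vanishes on $(-\infty,b]$. The bound \eqref{hopf} is a form of Hopf's lemma and is proved in Appendix \ref{sA}.

It remains to finish (iii). For $y>b$,
\begin{equation}\label{hprime}
h'(y)=\alpha-w'(y)-\int\big(u'(y+z)-1\big)\Pi(dz).
\end{equation}
This is non-decreasing in $y$ and at most $\alpha-q_j=r$. The function $v-u$ vanishes on $(-\infty,b]$, is $O(e^{\Phi y})$, and satisfies $(\cL-\alpha)(v-u)=h$ on $\R$. Laplace transforms give $v-u=W*h$. Since $v\ge u$ and $h(b)=0$, we must have $h'(b)\ge0$. So $h$ is convex and non-negative on $\R$.

In the case of unbounded variation, \eqref{hopf} gives $v>u$ on $(b,\infty)$, so $h$ cannot vanish on an interval $(b,b+\eps)$. In the case of bounded variation, \eqref{hprime} and Assumption \ref{A3} give
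\[
h'(b+\eps)\ge h'(b)+\int_{(-\eps,0)}\big(u'(b+z)-1\big)\Pi(dz)>0\qquad\text{for all }\eps>0.
\]
In both cases $h>0$ on $(b,\infty)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{uncapped}]
Define $T:\cC\to\cC$ by $Tf(\cdot,j)=u$. Reflection at $0$ and $b$ is admissible by \cite[Theorem 1]{APP}, and its injections are minimal. Lemma \ref{dynkin}, applied to $u$ for the single process $X^j$, shows that
\[
Tf(y,j)=\max_{\pi}\ \E_y\int e^{-\alpha t}\big(dL-\beta\,dR+w(U^\pi)\,dt\big),
\]
and that this reflection attains the maximum. Hence $T$ is a contraction with constant $\max_jq_j/\alpha_j<1$. Its fixed point $f$ is regular and satisfies $\cG f=-h\le0$. The corresponding strategy $\pi^\infty$ is admissible, since the switching jumps are integrable. Lemma \ref{dynkin} now gives $f\ge V_\pi$ for all $\pi\in\cA$, with equality for $\pi^\infty$. So $f=V$, and Lemma \ref{local} gives the remaining claims.
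\end{proof}
From now on $w=\cJ V(\cdot,j)$, so that $u=V(\cdot,j)$.

\subsection{Selection of the candidate threshold}
Put $\delta_n=n\delta(j)$ and $Y(t)=X(t)-\delta_nt$. If $j\in E_u$, let $\be$ be exponential with rate $\varphi=\varphi_n(j)$. Then $\varphi\to\infty$ and
\begin{equation}\label{phi}
\delta_n/\varphi=(\psi(\varphi)-\alpha)/\varphi^2\longrightarrow\sigma^2/2 .
\end{equation}
If $j\notin E_u$, put $\varphi=\infty$ and $\be=0$. We take $n$ so large that $r<(\beta-1)\delta_n\varphi$ in every regime, and that $\delta_n>c$ in every regime outside $E_u$. In both cases $\be$ has the law of the supremum of $Y$ at an independent exponential time of rate $\alpha$. Define
\[
M=V'-1+h/\delta_n,\qquad m(y)=\E M(y+\be),\qquad\kappa=\inf m .
\]
For $j\in E_u$ this is \eqref{kappa}. For $j\notin E_u$ we have $\kappa=0$, and we set $a=b$.

\begin{lemma}\label{rate}
Let $j\in E_u$.
\begin{itemize}
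\item[(i)] The function $m$ attains its minimum at a point $a\in(0,b)$. We have $V'(a)=1+\kappa$, $m'(a)=0$, and $0\le m'\le r/\delta_n$ on $[a,\infty)$.
\item[(ii)] We have $c_0\varphi^{-2}\le\kappa\le m(b)\le r/(\delta_n\varphi)$, and $a\to b$ as $n\to\infty$.
\item[(iii)] Suppose that $v''$ has left and right derivatives $\lambda_-$ and $\lambda_+$ at $b$. Then $\lambda_\pm>0$ and $\varphi^2\kappa\to\lambda_-s^2/2$, where $s>0$ solves $(s-1)e^s=\lambda_+/\lambda_--1$.
\item[(iv)] If $\sigma>0$, these derivatives exist, and
\[
\lambda_+-\lambda_-=\frac2{\sigma^2}\sum_{k\ne j}q_{jk}\,\bP(J_{jk}=-b)\,\big(\beta-V'(0,k)\big)\ge0 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) The function $M$ is continuous and equals $\beta-1$ on $(-\infty,0]$. It decreases to $M(b)=0$ and then increases with slope at most $r/\delta_n$. Thus $m(b)\le r/(\delta_n\varphi)<\beta-1=m(-\infty)$. We have
\[
m'(y)=\varphi\big(m(y)-M(y)\big)=\varphi e^{\varphi y}\int_y^\infty e^{-\varphi z}\,dM(z).
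\]
So $m'\le r/\delta_n$ everywhere, $m'>0$ on $[b,\infty)$, and $e^{-\varphi y}m'(y)$ is non-decreasing on $(-\infty,b]$. The minimum is therefore attained at some $a<b$, and $m'\ge0$ on $[a,\infty)$. Finally, $m'(a)=0$ gives $M(a)=\kappa<\beta-1$, so $a>0$.

(ii) The functions $v-V=W*h$ and $h$ vanish on $(-\infty,b]$. Since $\psi(\varphi)-\alpha=\delta_n\varphi$, the Laplace transform of $(v-V)'$ at $\varphi$ equals that of $h/\delta_n$. Hence
\begin{equation}\label{mv}
m(y)=\E v'(y+\be)-1,\qquad y\le b .
\end{equation}
The density of $\be$ is at most $\varphi$, so $|a+\be-b|\ge1/(4\varphi)$ with probability at least $1/2$. Now \eqref{hopf} gives $\kappa\ge c_0\varphi^{-2}$. It also gives $a\to b$, because $v'(a)-1=\kappa\to0$.

(iii) Positivity follows from \eqref{hopf}. Locally uniformly in $z$,
\[
\varphi^2\big(v'(b+z/\varphi)-1\big)\longrightarrow P(z):=\tfrac12\big(\lambda_-(z^-)^2+\lambda_+(z^+)^2\big).
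\]
Also $v'(b+z)-1\le C_0z^2e^{\Phi z^+}$. By \eqref{mv}, $\kappa\le m(b)=O(\varphi^{-2})$, so $\varphi(b-a)$ is bounded by \eqref{hopf}. Let $s$ be a limit point of $\varphi(b-a)$. Dominated convergence in $v'(a)=\E v'(a+\be)$ gives
\[
\tfrac12\lambda_-s^2=\int_0^\infty e^{-z}P(z-s)\,dz=\lambda_+e^{-s}+\tfrac12\lambda_-(s^2-2s+2-2e^{-s}).
\]
This is the stated equation. It has a unique solution in $[0,\infty)$, and $\varphi^2\kappa\to P(-s)$.

(iv) Here $W$ is locally Lipschitz on $\R$ and $C^2$ away from $0$, and $W'$ jumps by $2/\sigma^2$ at $0$. Differentiating \eqref{v2} from each side gives $\lambda_+-\lambda_-=2\sigma^{-2}(w'(b-)-w'(b))$. The functions $V'(\cdot,k)$ can jump only at $0$, which yields the formula.
\end{proof}

\subsection{The corrector}
For every $j\in E$, the function $p=(M-\kappa)1_{(a,\infty)}$ is continuous. Define
\[
\Gamma(y)=\delta_n\,\E_0\int_0^\infty e^{-\alpha t}p(y+Y(t))\,dt .
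\]
\begin{lemma}\label{corr}
The function $\Gamma$ is regular and non-decreasing, vanishes on $(-\infty,a]$, and satisfies
\begin{equation}\label{Geq}
(\cL-\alpha)\Gamma=\delta_n(\Gamma'-p).
\end{equation}
As $n\to\infty$, $\delta_n\Gamma(y)\to\int_0^yh$ for every $y$. Moreover, there are $\eps_n\to0$ such that, for all $z\ge0$,
\begin{equation}\label{G1}
\Gamma(b+z)\le C_0n^{-1}(z+\eps_n)(z+1/\varphi).
\end{equation}
Under \eqref{H}, we also have
\begin{equation}\label{G2}
\Gamma(b+z)\le\eps_n(z+1/\varphi)^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $-I$ be the infimum of $Y$ up to an independent exponential time of rate $\alpha$, and put $\nu(dz)=(\delta_n/\alpha)\bP(I\in dz)$. Since $\be$ is memoryless and $m(a)=\kappa$, we have $\E p(y+\be)=m(y\vee a)-\kappa$. By (F1), which is trivial when $Y$ is decreasing,
\begin{equation}\label{WH}
\Gamma(y)=\int_{[0,\infty)}\big(m((y-z)\vee a)-\kappa\big)\,\nu(dz).
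\end{equation}
Thus $\Gamma$ is non-decreasing and Lipschitz, and it vanishes on $(-\infty,a]$. It is also $C^1$. For $j\in E_u$ this holds because $m'(a)=0$. Otherwise it holds because $-Y$ is a subordinator with positive drift, so that $\nu$ has a density. Equation \eqref{Geq} is the resolvent equation for $Y$, and it shows that $\Gamma$ is regular.

By (F1) again, for $0<\theta<\varphi$,
\[
\hat\nu(\theta):=\int e^{-\theta z}\nu(dz)=\frac{\delta_n(1-\theta/\varphi)}{\alpha+\delta_n\theta-\psi(\theta)}\longrightarrow\frac1\theta .
\]
Hence $\nu[0,z]\to z$ locally uniformly. For $\theta\le1$ we have $\psi(\theta)\le\theta\psi(1)$, so $\nu[0,z]\le e\,\hat\nu(1/z)\le2ez$ for $z\ge1$ and large $n$. Together these give $\nu[0,z]\le\eps_n+C_0z$ for all $z\ge0$.

From $0\le h'\le r$ and $\delta_n\kappa\le\delta_nm(b)\le r/\varphi$ we get
\[
\big|\delta_n\big(m(y\vee a)-\kappa\big)-h(y)\big|\le r/\varphi,\qquad y\in\R .
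\]
The limit of $\delta_n\Gamma$ now follows from \eqref{WH}. Moreover, $\Gamma(b+z)\le\nu[0,z+b-a]\,m(b+z)$ and $m(b+z)\le r(z+1/\varphi)/\delta_n$. Since $a\to b$, this proves \eqref{G1}.

For $j\notin E_u$, the resolvent measure of $Y$ lives on $(-\infty,0]$ and has density at most $1/\varrho$, where $\varrho=\delta_n-c\to\infty$. For $j\in E_u$, (F2) applies to $Y$ and bounds the density by $(1\wedge e^{-\varphi y})/\varrho$, where
\[
\varrho=\psi'(\varphi)-\delta_n\ge\psi'(\varphi)-\frac{\psi(\varphi)}{\varphi}=\frac1\varphi\int_0^\varphi\theta\psi''(\theta)\,d\theta\longrightarrow\infty\qquad\text{under \eqref{H}.}
\]
Since $V'\le1+\kappa$ on $(a,\infty)$, we have $\delta_np(y)\le h(y)\le r(y-b)^+$. In both cases integration gives $\Gamma(b+z)\le(r/\varrho)(z+1/\varphi)^2$, which is \eqref{G2}.
\end{proof}

\section{The cost of the cap with regime switching}\label{s5}
We restore the indices and write $a_n(j)$, $\kappa_n(j)$ and $\Gamma_n(y,j)$.

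\subsection{A lower bound for all capped strategies}
Let $\pi^n\in\cA_n$ be the following strategy. It injects capital minimally, pays at rate $n\delta(H)$ above $a_n(H)$, and pays nothing below $a_n(H)$. At the level $a_n(j)$ it pays nothing if $j\in E_u$, and it pays at rate $c(j)$ otherwise. Between switches, the surplus $U^n$ is the refracted-reflected process of \cite{PY} for $j\in E_u$, and that of \cite[Section 2, Case 2]{N1} for $j\notin E_u$. The strategy is admissible because its dividend rate is bounded and $X$ is integrable.

\begin{proposition}\label{key}
For all large $n$ and every $\pi\in\cA_n$,
\begin{equation}\label{keyeq}
V(x,i)-V_\pi(x,i)\ \ge\ \Gamma_n(x,i)+\av{\cJ\Gamma_n}{\pi}+\sum_{j\in E_u}\kappa_n(j)\,d_j^\pi .
\end{equation}
Equality holds for $\pi=\pi^n$.
\end{proposition}
The first two terms on the right are non-negative. So a capped strategy loses at least what it would pay under a tax of $\kappa_n(j)$ on the dividends of regime $j$.

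\begin{proof}
Put $F=V-\Gamma_n$ and $D=F'-1-\kappa_n$. We have $\Gamma_n'\ge0$, $\Gamma_n'=0$ on $(-\infty,a_n]$, and $V'(a_n)=1+\kappa_n$. By concavity of $V$, it follows that $D\ge0$ below $a_n$, $D=0$ at $a_n$, and $D\le0$ above $a_n$. Also $F'\le\beta$, with equality on $(-\infty,0)$. From $\cG V=-h$ and \eqref{Geq},
\[
\cG F=n\delta\,D\,1_{(a_n,\infty)}-\cJ\Gamma_n .
\]
Apply Lemma \ref{dynkin} to $F$ and subtract $V_\pi$. This gives
\begin{align*}
F(x,i)-V_\pi(x,i)={}&\av{\cJ\Gamma_n}{\pi}+\sum_{j\in E_u}\kappa_n(j)d_j^\pi+\E\int e^{-\Lambda}(\beta-F')\circ dR\\
&+\E\int e^{-\Lambda}D(U^\pi,H)\big(\ell-n\delta(H)1_{\{U^\pi>a_n(H)\}}\big)\,dt .
\end{align*}
The last two terms are non-negative, and they vanish for $\pi^n$.
\end{proof}

\subsection{Convergence of nearly optimal strategies}
The next lemma is proved in Appendix \ref{sA}.
\begin{lemma}\label{path}
\leavevmode
\begin{itemize}
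\item[(i)] For $\pi\in\cA_n$ and $\eps>0$, we have $U^\infty(t)-U^\pi(t)\le\eps+\int_0^t\ell\,1_{\{U^\pi<b(H)-\eps\}}ds$.
\item[(ii)] Almost surely, $U^n(t)\to U^\infty(t)$ for almost every $t$. Moreover, $\E\int e^{-\Lambda}\sup_n(U^n)^2dt<\infty$.
\item[(iii)] If \eqref{N} holds and $E_u\ne\emptyset$, then $O_n=(U^n-b(H))^+$ satisfies $\E\int e^{-\Lambda}O_n^2\,dt\le C_0\underline\varphi_n^{-2}$.
\end{itemize}
\end{lemma}
Put $G(y,j)=\delta(j)^{-1}\int_0^yh(z,j)dz$. The strategy $\pi^\infty$ pays lump sums only at time zero and at switches. The compensation formula therefore gives
\begin{equation}\label{AG}
A=G(x,i)+\av{\cJ G}{\pi^\infty},
\end{equation}
and this is finite by Assumption \ref{A2}.

\begin{lemma}\label{conv}
Let $j\in E_u$ in the statements on $d_j$.
\begin{itemize}
\item[(i)] We have $n\av{\cJ\Gamma_n}{\pi^n}\to\av{\cJ G}{\pi^\infty}$ and $\limsup_nd_j^{\pi^n}\le d_j$.
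\item[(ii)] Let $\hat\pi_n\in\cA_n$ satisfy $V_{\hat\pi_n}(x,i)\to V(x,i)$. Then $\liminf_nn\av{\cJ\Gamma_n}{\hat\pi_n}\ge\av{\cJ G}{\pi^\infty}$ and $\liminf_nd_j^{\hat\pi_n}\ge d_j$.
\end{itemize}
\end{lemma}
\begin{proof}
By Lemma \ref{corr} and Assumption \ref{A2}, the non-decreasing functions $n\cJ\Gamma_n$ are bounded by $C_0(1+y^2)$ and converge pointwise to the continuous function $\cJ G$. The convergence is then locally uniform. The first claim in (i) follows from Lemma \ref{path}(ii).

Lemma \ref{dynkin} applied to $V$ gives, for $\pi\in\cA_n$,
\[
V(x,i)-V_\pi(x,i)\ge\av{h}{\pi}+\E\int e^{-\Lambda}\big(V'(U^\pi,H)-1\big)\ell\,dt .
\]
For $\hat\pi_n$, both terms on the right tend to zero. Since $h$ is convex and positive above $b$, the first term yields
\begin{equation}\label{above}
\E\int e^{-\Lambda}\big(U^{\hat\pi_n}-b(H)\big)^+dt\longrightarrow0 .
\end{equation}
Since $V'>1$ below $b$, the second term and Lemma \ref{path}(i) show that $(U^\infty-U^{\hat\pi_n})^+\to0$ in measure for $e^{-\Lambda}dt\,d\bP$. Fatou's lemma along subsequences gives the first claim in (ii).

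Now fix $j\in E_u$ and $\eps>0$, and use the notation of Section \ref{s4}. Choose a smooth $\chi:\R\to[0,1]$ which equals $1$ on $(-\infty,b]$ and $0$ on $[b+\eps,\infty)$. Define $g$ by
\[
g(0)=\frac1{\alpha W(b+\eps)},\qquad g'=\chi\frac{W}{W(b+\eps)}+1-\chi .
\]
Then $0\le g'\le1$, and $g$ is a multiple of $Z$ on $(-\infty,b]$. The function $f(y,k)=g(y)1_{\{k=j\}}$ is regular. By \eqref{harm}, $\cG f(\cdot,j)$ vanishes on $[0,b]$. For $k\ne j$, the function $\cG f(y,k)=q_{kj}\E g(y+J_{kj})$ is continuous, non-negative and non-decreasing.

Put $S^\pi=f(x,i)+\av{\cG f}{\pi}$. Lemma \ref{dynkin} gives $S^\pi\le d_j^\pi$ for every $\pi$. Since $g'(0-)=0$, it also gives
\[
S^{\pi^\infty}\ge\frac{W(b)}{W(b+\eps)}\,d_j,\qquad S^{\pi^n}\ge\frac{W(a_n(j))}{W(b+\eps)}\,d_j^{\pi^n}.
\]
By Lemma \ref{path}(ii), $S^{\pi^n}\to S^{\pi^\infty}\le d_j$. For $\hat\pi_n$, the contribution of regime $j$ to $\av{\cG f}{\hat\pi_n}$ tends to zero by \eqref{above}. Fatou's lemma in the other regimes gives $\liminf_nS^{\hat\pi_n}\ge S^{\pi^\infty}$. Letting $\eps\downarrow0$ proves both claims on $d_j$.
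\end{proof}

\subsection{Proof of Theorem \ref{main}}
(i) By Lemma \ref{rate}(ii) and \eqref{phi}, $\kappa_n(j)=O(n^{-2})$. The equality in Proposition \ref{key}, with Lemma \ref{corr}, Lemma \ref{conv}(i) and \eqref{AG}, gives $n(V-V_{\pi^n})(x,i)\to A$. Hence $\limsup_nn\Delta_n\le A$.

Choose $\hat\pi_n\in\cA_n$ within $o(1/n)$ of $V_n(x,i)$. Then $V_{\hat\pi_n}(x,i)\to V(x,i)$. So \eqref{keyeq} and Lemma \ref{conv}(ii) give $\liminf_nn\Delta_n\ge A$.

The function $G(\cdot,k)$ is positive exactly on $(b(k),\infty)$, so \eqref{N} implies $A=0$. If \eqref{N} fails, then either $G(x,i)>0$, or $\cJ G(\cdot,j)>0$ in a neighbourhood of $b(j)$ for some $j$. With positive probability, $U^\infty$ reaches $b(j)$ in regime $j$ and then spends a positive time in that neighbourhood. In both cases $A>0$.

(ii) Here $L^\infty$ has no jumps, and $dL^\infty=c(H)1_{\{U^\infty=b(H)\}}dt$. So $\pi^\infty\in\cA_n$.

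(iii) By Lemma \ref{rate}(ii), $c_0\underline\varphi_n^{-2}\le B_n\le C_0/(n\underline\varphi_n)$. Choose $\hat\pi_n$ within $o(B_n)$ of $V_n(x,i)$. Then \eqref{keyeq} and Lemma \ref{conv}(ii) give
\begin{equation}\label{low}
\Delta_n\ge(1-o(1))B_n .
\end{equation}
For the upper bound, \eqref{N} and monotonicity give $\Gamma_n(x,i)\le\Gamma_n(b(i),i)$ and
\[
\cJ\Gamma_n(U^n,H)\le C_0\max_k\Gamma_n(b(k)+O_n,k).
\]
By \eqref{G1} and Lemma \ref{path}(iii), the first two terms on the right of \eqref{keyeq} are $o(1/(n\underline\varphi_n))$ for $\pi=\pi^n$. With Lemma \ref{conv}(i) we obtain
\begin{equation}\label{up}
\Delta_n\le(V-V_{\pi^n})(x,i)\le(1+o(1))B_n+o\big(1/(n\underline\varphi_n)\big).
\end{equation}
This proves the two-sided bound.

By \eqref{phi}, the last term in \eqref{up} is $o(n^{-2})$. If $\sigma(j)=0$, then $n^2\kappa_n(j)\to0$ by Lemma \ref{rate}(ii) and \eqref{phi}. If $\sigma(j)>0$, then Lemma \ref{rate}(iii)--(iv) and \eqref{phi} give
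\[
n^2\kappa_n(j)\longrightarrow\frac{\lambda_-s^2}{2}\Big(\frac{\sigma(j)^2}{2\delta(j)}\Big)^2>0,\qquad\lambda_-=V'''(b(j)-,j).
\]
Now \eqref{second} follows from \eqref{low} and \eqref{up}. Under \eqref{H}, we use \eqref{G2} in place of \eqref{G1}. The last term in \eqref{up} then becomes $o(\underline\varphi_n^{-2})=o(B_n)$, and $\Delta_n\sim B_n$. \qed

\begin{remark}
The proof shows that $(V-V_{\pi^n})(x,i)\sim\Delta_n$ when $A>0$, and also in case (iii) under \eqref{H}. In these cases the thresholds $a_n$, which are computed from the uncapped solution alone, are optimal to leading order.
\end{remark}

\subsection{Proof of Corollary \ref{cor}}
Claim (i) holds because $\Delta_n$ is non-increasing in $n$, and it is positive for large $n$ outside case (ii) of Theorem \ref{main}. In (ii), condition \eqref{N} says that $b(j)\le b(k)$ along every transition. By irreducibility, this means that $b$ is constant.

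For (iv), suppose that $b(1)>0$. Differentiating $\cG V(\cdot,1)=0$ gives, almost everywhere on $(0,b(1))$,
\[
cV''(y,1)=\alpha_1V'(y,1)-q_{12}V'(y,2)-\int\big(V'(y+z,1)-V'(y,1)\big)\Pi_1(dz)\ge r-(q_{12}+\lambda_1)(\beta-1)>0 .
\]
This contradicts concavity. If $b(2)=0$, then \eqref{hprime} gives $h'(0,2)\le r-\lambda_2(\beta-1)<0$, which is also impossible. Thus $b(1)=0<b(2)$, and \eqref{N} fails at every initial state. Theorem \ref{main}(i) applies to the switching model, and Theorem \ref{main}(ii) applies to each regime alone.

For (iii), Theorem \ref{main} excludes all other values, and (iv) realizes $1$ and $\infty$. Take a single regime with $\psi(\theta)=\theta^\rho$, where $\rho\in(1,2]$, and let $x=0$. Then \eqref{N} and \eqref{H} hold. The functions $W$ and $v$ are smooth on $(0,\infty)$, and $\varphi_n\sim(n\delta)^{1/(\rho-1)}$. By Lemma \ref{rate}(iii), $\Delta_n$ is asymptotic to a positive multiple of $n^{-2/(\rho-1)}$. These exponents fill $[2,\infty)$. \qed

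\appendix
\section{Proofs of auxiliary results}\label{sA}
\subsection{Proof of Lemma \ref{dynkin}}
Since $U^\pi$ and $L$ are at most $X+R$, the quantities $\E\int e^{-\Lambda}U^\pi dt$ and $\E\int e^{-\Lambda}dL$ are finite, and $\E[e^{-\Lambda(t)}U^\pi(t)]\to0$. Let $f_\eta(y,j)$ be the average of $f(y+\cdot,j)$ against a smooth probability density with compact support in $(0,\eta)$. Then $f_\eta$ has bounded derivatives. By translation invariance, $\cG f_\eta$ is the same average of $\cG f$ on $[0,\infty)$.

Apply It\^o's formula to $e^{-\Lambda}f_\eta(U^\pi,H)$. The local martingale is a martingale, because $f_\eta$ is Lipschitz and the large jumps and switching jumps are integrable. Letting $t\to\infty$ gives the identity for $f_\eta$. As $\eta\downarrow0$, we have $f_\eta'\to f'$ boundedly and $\cG f_\eta\to\cG f$ under a linear bound. Dominated convergence gives the identity for $f$.

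Under minimal injections, a jump of $R$ crosses only negative levels. The continuous part of $R$ acts only at $0$ in regimes of $E_u$, where $f'(0,j)=f'(0-,j)$. \qed

\subsection{Proof of \eqref{hopf}}
The function $v'$ falls from $\beta$ to $1$ on $[0,b]$, and $v''$ is continuous on $(0,\infty)$. So there are $b'\in(0,b)$ and $\eps\in(0,1)$ such that $-v''$ is positive on a neighbourhood of $[b'-\eps,b']$ contained in $(0,b)$. Put $\chi(y)=e^{-\theta y}1_{\{y\ge b'-\eps\}}$. For $y>b'$,
\[
e^{\theta y}(\cL-\alpha)\chi(y)\ge\frac{\sigma^2}2\theta^2+\int_{(-\eps,0)}(e^{-\theta z}-1+\theta z)\,\Pi(dz)-C_0(1+\theta).
\]
Since $\sigma>0$ or $\Pi(-\eps,0)>0$, we can fix $\theta$ so large that the right side is positive.

Let $v_\eta$ and $w_\eta$ be mollifications of $v$ and $w$ at scale $\eta$. Since $v$ is concave on $(-\infty,b]$, there is $c_1>0$ such that $\xi_\eta=-v_\eta''-c_1\chi$ is non-negative on $(-\infty,b']$ for all small $\eta$. On $(b',\infty)$ we have $(\cL-\alpha)\xi_\eta\le w_\eta''\le0$.

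Fix $y>b'$. If $\xi_\eta$ attained a negative minimum over $(-\infty,y]$ at a point of $(b',y)$, then $(\cL-\alpha)\xi_\eta$ would be positive there, because there are no positive jumps. This is impossible. Letting $\eta\downarrow0$, we find that $\xi=-v''-c_1\chi$ satisfies
\[
\xi(z)\ge\min\{0,\xi(y)\},\qquad b'\le z\le y .
\]
Since $\xi(b)=-c_1e^{-\theta b}<0$, it follows that $\xi\ge\xi(b)$ on $[b',b]$ and $\xi\le\xi(b)$ on $[b,\infty)$. Thus, for $y\ge b'$, $v''(y)$ has the sign of $y-b$ and $|v''(y)|\ge c_1|e^{-\theta y}-e^{-\theta b}|$. Integrating from $b$ gives \eqref{hopf} for $b+z\ge b'$. The remaining range follows because $v'$ is non-increasing on $(-\infty,b]$. \qed

\subsection{Proof of Lemma \ref{path}}
(i) The process $N=U^\infty-U^\pi$ has finite variation, and $N(0)\le0$. It jumps upward only when $R^\infty$ jumps, and then it lands in $(-\infty,0]$. Suppose that $N(t)>\eps$, and let $t_0=\sup\{t'\le t:N(t')\le\eps\}$. Then $N(t_0)\le\eps$. On $(t_0,t]$ we have $U^\infty>0$ and $U^\pi<b(H)-\eps$. So $R^\infty$ is constant there, and $N(t)\le\eps+\int_{t_0}^t\ell\,ds$.

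(ii) Skorokhod's formula gives $U^n(t)\le x+\sup_{t'\le t}(X(t)-X(t'))$. Deleting the negative switching jumps and the L\'evy jumps below $-1$ can only increase this bound. The remaining process is square integrable, so the bound has second moment $O(1+t^2)$. This proves the integrability claim. By (i) and $a_n\to b$, we have $\liminf_nU^n\ge U^\infty$.

For the reverse inequality, consider a sojourn $[T,T')$ in regime $j$, and write $b=b(j)$ and $Y(t)=X(t)-n\delta(j)t$. Above $b$, the process $U^n$ moves as $Y$. Looking at the last time it was at or below $b$, we get
\begin{equation}\label{over}
U^n(t)-b\le\max\Big\{U^n(T)-b+Y(t)-Y(T),\ \sup_{T\le t'\le t}\big(Y(t)-Y(t')\big)\Big\},\qquad T\le t<T' .
\end{equation}
The path of $X$ has no upward jumps on $(T,T')$. Hence, for each small $\eta>0$,
\[
\omega_n:=\sup_{[T+\eta,T')}(U^n-b)^+\longrightarrow0
\]
(if $T'=\infty$, we work on bounded intervals). Whenever $U^n-U^\infty>\omega_n$ on this interval, we have $U^n>0$ and $U^\infty<b$, so the difference cannot increase. As in (i),
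\begin{equation}\label{diff}
\sup_{[T+\eta,T')}(U^n-U^\infty)\le\max\big\{(U^n-U^\infty)(T+\eta),\ \omega_n\big\}.
\end{equation}

Let $y_T$ be the surplus under $\pi^\infty$ at time $T$ before the lump sum is paid, so that $U^\infty(T)=y_T\wedge b$. Assume inductively that $\limsup_nU^n(T)\le y_T$, which is true for $T=0$. Let $\operatorname{osc}(\eta)$ be the oscillation of $X$ on $[T,T+\eta]$. Since $U^n(T+\eta)\le U^n(T)+\operatorname{osc}(\eta)$ and $\omega_n\to0$, we obtain
\[
\limsup_nU^n(T+\eta)\le U^\infty(T)+\operatorname{osc}(\eta).
\]
Insert this into \eqref{diff} and let $\eta\downarrow0$. By right-continuity, $\limsup_n(U^n-U^\infty)\le0$ on $(T,T')$, and the same holds for the left limit at $T'$. If $J$ is the jump at $T'$, then $U^n(T')=(U^n(T'-)+J)^+$ and $y_{T'}=(U^\infty(T'-)+J)^+$. This completes the induction.

(iii) Under \eqref{N}, $O_n(0)=0$ and $O_n$ does not jump upward at switches. Kill the process at rate $r(H)$, and let $\zeta$ be the killing time. Then
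\[
\E\int r(H)e^{-\Lambda}O_n^2\,dt=\E\big[O_n(\zeta-)^2\big].
\]
Condition on the sequence of regimes visited before $\zeta$. A sojourn in $j$ then has an exponential length of rate $\alpha_j$. By \eqref{over}, the increase of $O_n$ over a sojourn is at most $\sup_{t'}(Y(t)-Y(t'))$, evaluated at the end of the sojourn. By time reversal and (F1), this quantity is exponential with rate $\varphi_n(j)$ if $j\in E_u$, and it is zero otherwise.

Let $\mathcal N$ be the number of sojourns. Minkowski's inequality gives $\E[O_n(\zeta-)^2]\le2\,\E[\mathcal N^2]\,\underline\varphi_n^{-2}$. Each sojourn is the last one with probability at least $\min_jr(j)/\alpha_j>0$, so $\E[\mathcal N^2]<\infty$. \qed

\end{document}
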